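# Deterministic Exploration with Adversarial Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a learner needs private randomness in order to explore. The setting is realizable contextual decision making with a general hypothesis class $\mathcal F$, where an adaptive adversary chooses the contexts. The known algorithms whose regret scales only with $\log|\mathcal F|$ are randomized. The known deterministic ones also pay for the eluder dimension, which can be as large as $|\mathcal F|-1$.

We show that randomness is statistically unnecessary. Any learner that fails with probability $\delta$ can be replaced by a deterministic one that fails with probability at most $|\mathcal F|\delta$, whatever the number of contexts and rounds. We give an explicit deterministic algorithm that matches the decision-estimation bound for general model classes. For contextual Markov decision processes we obtain regret $O(\sqrt{SAHT\log|\mathcal F|})$ and prove a matching lower bound for deterministic learners. Randomness does matter for computation: if one-way functions exist, some classes have an efficient randomized learner and no efficient deterministic one. For linear and kernel classes, we give an efficient deterministic reduction to online regression.

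## 1 Introduction

Suppose a clinic wants to learn which treatment suits which patient, but may not assign treatments by lottery. Its rule has to be published, so that an auditor can recompute every decision from the records. The clinic must still try treatments that currently look inferior, or it will never find the patients for whom they work. Once the rule is public, however, it is known in advance which patients would receive these trials, and nothing guarantees that they are representative. A lender or a content moderator faces the same difficulty when users can inspect the system before approaching it.

Existing theory suggests that such a restriction is expensive. Take a realizable contextual bandit with $A$ actions, a finite class $\mathcal F$ of reward functions, and adversarial contexts. Randomized algorithms have regret $O(\sqrt{AT\log|\mathcal F|})$ (Foster and Rakhlin, 2020; Zhang, 2022). Deterministic algorithms either pay for the eluder dimension (Russo and Van Roy, 2013) or assume i.i.d. contexts (Xu and Zeevi, 2020). The algorithms for general contextual MDPs with adversarial contexts are randomized too, as noted recently in arXiv:2612.39355. Fixing the random seed does not help, because the adversary then picks contexts to suit the seed. To our knowledge, deterministic learning of general classes has been resolved only in classification problems such as apple tasting (Chase and Mehalel, 2024).

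The key observation is that the learner's choices need not look random to the adversary. They only need to look random to each hypothesis. Every hypothesis can measure how badly the choices so far would have served the learner if it were true, and a single potential function keeps all of these measurements small.

In this paper we use this observation to determine the cost of determinism. Section 3 derandomizes an arbitrary learner under an arbitrary performance criterion, and gives an explicit algorithm for general model classes. Section 4 presents Reserve-VI, a greedy value-iteration algorithm for contextual MDPs. For contextual bandits it matches the randomized bound above. Section 4.1 shows that its regret is optimal among deterministic learners, and that derandomization cannot preserve polynomial running time if one-way functions exist. Section 5 shows that it can for linear and kernel classes.

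## 2 Contextual Decision Problems

### 2.1 Problem setup and notation

We first describe a general protocol and then specialize it to MDPs.

**Definition 2.1 (Contextual decision problem).** A problem consists of a context set $\mathcal C$, a finite decision set $\Pi$, an observation set $\mathcal O$, and a finite class $\mathcal F$. Each $f\in\mathcal F$ assigns to every pair $(c,\pi)$ a nonempty set $\mathcal P_f(c,\pi)$ of distributions on $\mathcal O$.

An unknown $f^*\in\mathcal F$ is fixed. The adversary knows $f^*$, the learner's algorithm, and the history. For $t=1,\dots,T$:

1. The adversary presents a context $c_t$.
2. The learner chooses $\pi_t\in\Pi$.
3. The adversary chooses a distribution in $\mathcal P_{f^*}(c_t,\pi_t)$, and the learner observes a sample $o_t$ from it.

A learner is *deterministic* if $\pi_t$ is a function of the history and $c_t$. The adversary can then compute the learner's response to every context before choosing one. In particular, past noise is not a source of private randomness.

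**Definition 2.2 (Contextual MDP with a value class).** There are $S$ states, $A$ actions, and $H$ steps per episode. The context determines the initial state $s_1$. Each $f\in\mathcal F$ gives tables $Q^f_h(c,s,a)\in[0,1]$. A decision is a deterministic policy, and an observation is a trajectory. In step 3 the adversary chooses an MDP $M_t$ whose optimal action-value function is $Q^{f^*}(c_t,\cdot,\cdot)$. Its rewards are nonnegative and sum to at most $1$ along every trajectory.

Only $f^*$ has to be the value function of an MDP. We write $V^f_h=\max_aQ^f_h$ and $V^f_{H+1}=0$. With $V^{\pi}_{M}$ the expected total reward of $\pi$ in $M$, the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(V_1^{f^*}(c_t,s_1)-V^{\pi_t}_{M_t}\Big).$$
Contextual bandits are the case $S=H=1$, where $f(c,a)$ denotes the mean reward. Throughout, $(x)_+=\max\{x,0\}$ and $N=SAH$.

## 3 General Decision Problems

A union bound over context sequences cannot fix a learner's coins, since there may be infinitely many sequences. Our first result shows that it is enough to pay for a union bound over hypotheses. In this section $\mathcal C$ and $\mathcal O$ are countable, which avoids questions of measurability.

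**Theorem 3.1 (Derandomization).** *For each $f$, let $B_f$ be any set of histories of length $T$, called failures under $f$. Suppose a randomized learner fails with probability at most $\delta$, for every $f^*$ and every adversary. Then some deterministic learner fails with probability at most $|\mathcal F|\delta$, for every $f^*$ and every adversary.*

*Proof.* Let $p(\pi\mid\tau,c)$ be the conditional probability that the randomized learner chooses $\pi$ after history $\tau$ and context $c$. Define it arbitrarily on histories that the learner cannot produce. It depends on neither $f^*$ nor the adversary, and sampling from it afresh in each round leaves the law of the history unchanged.

Set $u_f(\tau)=\mathbb 1\{\tau\in B_f\}$ for histories of length $T$, and define backwards
$$u_f(\tau,c,\pi)=\sup_{P\in\mathcal P_f(c,\pi)}\mathbb E_{o\sim P}\,u_f(\tau,c,\pi,o),$$
$$u_f(\tau,c)=\sum_\pi p(\pi\mid\tau,c)\,u_f(\tau,c,\pi),\qquad u_f(\tau)=\sup_c u_f(\tau,c).$$
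An adversary can come arbitrarily close to every supremum, so $u_f(\emptyset)\le\delta$.

The deterministic learner keeps weights, initially $w_f=1/|\mathcal F|$. At $(\tau,c)$ it computes
$$m_f(\pi)=\frac{u_f(\tau,c,\pi)}{u_f(\tau,c)},$$
taken to be $1$ when the denominator is zero. Each $m_f$ has mean $1$ under $p$. Hence some $\pi$ in the support of $p$ satisfies $\sum_fw_fm_f(\pi)\le\sum_fw_f$. The learner plays the first such $\pi$ and multiplies each $w_f$ by $m_f(\pi)$. The weights therefore always sum to at most $1$.

Follow $u=u_{f^*}$ along the interaction. Once $u=0$ it stays zero almost surely, because decisions lie in the support of $p$. Let $X=0$ from that moment on, and let $X=u/w_{f^*}$ before it, when $w_{f^*}$ is positive. The three moves of a round affect $X$ as follows.

- Choosing a context does not increase $X$.
- Choosing a decision either sends $X$ to zero or multiplies $u$ and $w_{f^*}$ by the same factor.
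- Drawing an observation does not increase $X$ in conditional expectation.

Thus $X$ is a nonnegative supermartingale with initial value at most $|\mathcal F|\delta$. On failure it ends at $1/w_{f^*}\ge1$, and Markov's inequality finishes the proof. ∎

The factor $|\mathcal F|$ is exact. Take one round, $\Pi=\mathcal F$, and declare failure when $\pi_1=f^*$. A uniform choice fails with probability $1/|\mathcal F|$, while every deterministic choice fails surely for some $f^*$.

Many guarantees depend on the class and the confidence through $\ln(|\mathcal F|/\delta)$. For these, the theorem at most doubles the logarithm. Failure must be determined by $f^*$ and the observed history. This excludes bandits with arbitrary adversarial rewards, where regret depends on rewards that are never seen.

### 3.1 Pure-E2D

The learner of Theorem 3.1 evaluates the whole game tree. When hypotheses specify likelihoods, a one-step rule suffices. Assume that $\mathcal P_f(c,\pi)$ contains a single distribution $M_f(c,\pi)$. Let $g_f(c,\pi)\in[0,1]$ be the suboptimality of $\pi$ under $f$, so that the regret is $\sum_tg_{f^*}(c_t,\pi_t)$.

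Write $D(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}$, and $M_w=\sum_fw_fM_f$ for a distribution $w$ on $\mathcal F$. Up to the scaling of $D$, the decision-estimation coefficient of Foster et al. (2021) is
$$\mathrm{dec}_\gamma=\sup_{c,w}\ \inf_{p\in\Delta(\Pi)}\ \max_f\ \mathbb E_{\pi\sim p}\Big[g_f(c,\pi)-\gamma D\big(M_f(c,\pi),M_w(c,\pi)\big)\Big].$$
Their randomized algorithm E2D has regret $O(T\,\mathrm{dec}_\gamma+\gamma\ln(|\mathcal F|/\delta))$.

Pure-E2D starts from uniform weights. In round $t$ it sets
$$x_f(\pi)=\tfrac12\Big(g_f(c_t,\pi)/\gamma-D\big(M_f(c_t,\pi),M_w(c_t,\pi)\big)\Big)$$
and plays the first $\pi_t$ that minimizes $\sum_fw_fx_f(\pi)$. With all quantities evaluated at $(c_t,\pi_t)$, its new weights are
$$w'_f\ \propto\ w_f\sqrt{\frac{M_f(o_t)}{M_w(o_t)}}\,\sqrt{1+x_f}.$$

**Theorem 3.2 (Regret bound for Pure-E2D).** *For $\gamma\ge1$, with probability at least $1-\delta$, the regret of Pure-E2D is at most $2T\,\mathrm{dec}_\gamma+8\gamma\ln(|\mathcal F|/\delta)$.*

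*Proof.* A minimum over decisions is at most any average over them, so $\sum_fw_fx_f\le\mathrm{dec}_\gamma/(2\gamma)$. By Cauchy–Schwarz, the normalizing constant of the update is at most
$$\Big(1+\sum_fw_fx_f\Big)^{1/2}\le e^{\mathrm{dec}_\gamma/(4\gamma)}.$$
For $f^*$, write $x=(\alpha-D)/2$, where $\alpha=g_{f^*}/\gamma$ and $D$ lie in $[0,1]$. Then $\ln(1+x)\ge x-x^2\ge\alpha/4-3D/4$. Moreover,
$$\mathbb E\sqrt{M_w(o_t)/M_{f^*}(o_t)}=1-D\le e^{-D}.$$
Conditionally on everything before $o_t$, it follows that
$$\mathbb E\,\frac1{w'_{f^*}}\le\frac1{w_{f^*}}\exp\Big(\frac{2\,\mathrm{dec}_\gamma-g_{f^*}(c_t,\pi_t)}{8\gamma}\Big).$$
Hence $\exp\big((\mathrm{Reg}_t-2t\,\mathrm{dec}_\gamma)/(8\gamma)\big)$, divided by the weight of $f^*$ after round $t$, is a supermartingale that starts at $|\mathcal F|$. Since weights are at most $1$, Markov's inequality gives the claim. ∎

## 4 Reserve-VI

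In Definition 2.2 a hypothesis supplies no likelihood, and it does not determine the regret of a policy. Enumerating policies would also take exponential time. We now give a deterministic algorithm that needs only one backward pass over the value tables. We drop the context from the notation.

Given weights $w$ on $\mathcal F$, we assign each state-action pair an index $U$, chosen so that the hypotheses exceed it by exactly $\theta$ on average. This is the reservation price of Weitzman (1979). Each hypothesis then bets that the next temporal difference of $U$ will be positive, and its stake is the amount by which it exceeds the index. The average stake is the same everywhere, so the average winnings telescope along a greedy trajectory.

One difficulty remains. The true hypothesis may exceed the index now only because it also exceeds the index at later steps, in which case its bet is not favorable. We therefore lower each hypothesis by an offset $\ell^f_h$ that covers its excess at all later steps. Finally, a small bonus favors the hypotheses that promised more reward than was received.

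> **Algorithm 1: Reserve-VI**, with parameters $\theta\in(0,1/N]$ and $\kappa=1/120$
>
> Initialize $w_f=1/|\mathcal F|$. In each episode:
>
> 1. Receive the context. Set $U_{H+1}=0$, and $\ell^f_H=0$ for all $f$.
> 2. For $h=H,\dots,1$, choose each $U_h(s,a)$ so that the stakes
> $$y^f_h(s,a)=\big(Q^f_h(s,a)-\ell^f_h-U_h(s,a)\big)_+$$
> satisfy $\sum_fw_fy^f_h(s,a)=\theta$. Then set $U_h(s)=\max_aU_h(s,a)$ and $\ell^f_{h-1}=\ell^f_h+\max_{s,a}y^f_h(s,a)$.
> 3. Play the policy that is greedy for $U$, breaking ties in a fixed order. Observe $(s_h,a_h,r_h)_{h\le H}$.
> 4. With $\Delta_h=r_h+U_{h+1}(s_{h+1})-U_h(s_h,a_h)$ and $R=\sum_hr_h$, let
> $$G^f=\sum_hy^f_h(s_h,a_h)\Delta_h+\theta\big(V^f_1(s_1)-R\big).$$
> 5. Update $w_f\propto w_f(1+\kappa G^f)$.

The average stake is continuous and piecewise linear in $U_h(s,a)$. It decreases strictly from infinity until it reaches zero. The index is therefore unique and can be found by sorting, so an episode takes $O(N|\mathcal F|\log|\mathcal F|)$ operations.

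**Theorem 4.1 (Regret bound for Reserve-VI).** *Let $L=\ln(|\mathcal F|/\delta)$ and $\theta=\min\{1/N,\sqrt{60L/(NT)}\}$. Against every adversary, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le31\sqrt{SAH\,T\ln(|\mathcal F|/\delta)}.$$

*Proof sketch.* (The full proof is in Appendix A.) Telescoping gives $\sum_fw_fG^f\le\theta^2N$ on every trajectory. The offsets ensure that each bet of $f^*$ has expected gain at least the square of its stake, which pays for its variance. The log-weight of $f^*$ therefore grows by about $\kappa\theta$ times the regret and loses $O(\kappa\theta^2N)$ per episode. It starts at $-\ln|\mathcal F|$ and cannot exceed zero. ∎

For contextual bandits this is $O(\sqrt{AT\log|\mathcal F|})$. It is within a factor $O(\sqrt{\log A})$ of the lower bound of Agarwal et al. (2012), which applies to randomized learners.

### 4.1 Lower Bounds

We first show that Theorem 4.1 is optimal up to a constant among deterministic learners. The same construction shows that, on a particular class, determinism can cost a factor of order $\sqrt{\log|\mathcal F|}$. It extends the two-action lower bound of Chase and Mehalel (2024).

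**Theorem 4.2 (Statistical lower bound).** *Let $K,j,n$ be positive integers and $T=2jKn^2$. There is a contextual bandit problem with $K+1$ actions, noise-free rewards, and $|\mathcal F|\le Kn4^j$, such that:*

1. *every deterministic learner has regret at least $\sqrt{jKT/32}$ for some $f^*$;*
2. *some randomized learner has expected regret at most $2\sqrt{KT}$ against every adversary.*

*Proof.* The contexts are $1,\dots,T$. Divide them into $n$ blocks, each made of $2j$ chunks of $Kn$ contexts. One *safe* action always pays $1/2$, and the other $K$ actions are *risky*.

Under the hypothesis $f_0$, risky actions pay $0$. Every other hypothesis $f$ selects a risky action, a block, and $j$ chunks of that block. It agrees with $f_0$, except that the selected action pays $v_f\in[3/4,1]$ on the selected chunks. The values $v_f$ are distinct. Thus $|\mathcal F|=1+Kn\binom{2j}j\le Kn4^j$.

Present the contexts in order and run a deterministic learner under $f_0$. If it makes at least $jKn$ risky plays, its regret is at least $jKn/2$.

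Otherwise, some risky action is played fewer than $j$ times in some block. It is then never played in at least $j$ chunks of that block. Under a hypothesis that selects this action and $j$ of these chunks, the learner has exactly the same history. It loses at least $1/4$ in each of $jKn$ rounds.

In both cases the regret is at least $jKn/4=\sqrt{jKT/32}$. Part 2 is proved in Appendix B. ∎

For $j\ge\log_2(Kn)$ we have $|\mathcal F|\le8^j$, so the lower bound is $\Omega(\sqrt{KT\log|\mathcal F|})$. Appendix B embeds the construction in an MDP with $K+1\ge SAH/8$, whenever $S\ge4$, $A\ge3$ and $H\ge2\log_2S$.

All of our algorithms so far enumerate $\mathcal F$. The next result shows that a superpolynomial running time is unavoidable in general, even when a fast randomized learner exists.

We use the following fact (Goldreich et al., 1986; Håstad et al., 1999). If one-way functions exist, there are functions $F_k:\{0,1\}^n\to\{0,1\}$, computable in polynomial time from $k\in\{0,1\}^n$ and the input, that are pseudorandom. That is, no probabilistic polynomial-time oracle algorithm distinguishes $F_k$, for uniform $k$, from a uniformly random function with non-negligible advantage.

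**Theorem 4.3 (Computational lower bound).** *Assume one-way functions exist. There are noise-free contextual bandit problems with $2n+1$ actions and classes $\{f_k:k\in\{0,1\}^n\}$, with $f_k(c,a)$ computable in time $\mathrm{poly}(n)$, such that:*

1. *for every deterministic learner running in time $\mathrm{poly}(n,T)$, every polynomial $T=T(n)$, and all large $n$, some $k$ and some fixed context sequence force regret at least $T/5$;*
2. *some polynomial-time randomized learner has expected regret at most $3\sqrt{nT}$ against every adversary.*

*Proof.* A context is a pair $(x,b)\in\{0,1\}^n\times\{0,1\}$. Call it *marked* if $b=F_k(x)$. The safe action pays $1/2$. The risky actions are pairs $(i,\sigma)\in[n]\times\{0,1\}$. Such an action pays $1$ if the context is marked and $k_i=\sigma$, and pays $0$ otherwise.

Fix a deterministic learner. In round $t$, written as an $n$-bit string, consider the marked context $(t,F_k(t))$ and the unmarked context $(t,1-F_k(t))$. Present the marked one if the learner would play safe on it, and present the unmarked one otherwise. For each $k$ this defines a fixed context sequence.

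Call round $t$ an *escape* if the learner would play a risky action on the marked context and the safe action on the unmarked one. Every other round has regret $1/2$.

Risky actions are only ever played on unmarked contexts, so they always pay $0$. The interaction can therefore be simulated in polynomial time with oracle access to $F_k$, without knowing $k$.

Replace the oracle by a uniformly random function. Its value at $t$ is independent of the history, and at most one of its two possible values makes round $t$ an escape. Each round is then an escape with probability at most $1/2$.

Now consider the distinguisher that picks a uniform $t\le T$ and reports whether round $t$ is an escape. By pseudorandomness, the expected fraction of escapes for uniform $k$ is at most $1/2+o(1)$. Some $k$ therefore has regret at least $(1/4-o(1))T$. Part 2 is proved in Appendix B. ∎

By Theorem 4.1, these classes have an inefficient deterministic learner with regret $O(n\sqrt T)$. The obstacle is thus purely computational.

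## 5 Linear Reward Classes

Theorem 4.3 shows that efficient derandomization needs structure. We now consider contextual bandits with rewards in $[0,1]$ and
$$f^*(c,a)=\langle\beta,\phi(c,a)\rangle,\qquad\|\beta\|_2\le1,\qquad\|\phi(c,a)\|_2\le1,$$
where the features $\phi(c,a)\in\mathbb R^d$ are known.

We assume a deterministic online regression algorithm. Let $\hat y_t(a)\in[0,1]$ be the prediction it would make if its next input were $\phi(c_t,a)$. It is trained on the actions played, and we assume that on every run
$$\sum_t(\hat y_t(a_t)-r_t)^2-\sum_t(f^*(c_t,a_t)-r_t)^2\le B.\tag{1}$$

### 5.1 Matrix-Index

SquareCB (Foster and Rakhlin, 2020) samples from the inverse-gap distribution of Abe and Long (1999). Sampling ensures that the prediction errors on the played actions reflect the errors under that distribution. In a linear class, these squared errors are quadratic forms in $(\beta,1)$. We can therefore obtain the same effect for every $\beta$ at once from one matrix potential.

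> **Algorithm 2: Matrix-Index**, with parameter $\gamma>0$
>
> Initialize $\Lambda=0\in\mathbb R^{(d+2)\times(d+2)}$. In round $t$:
>
> 1. Let $\hat a$ be the first maximizer of $\hat y_t$, and let $g_t(a)=\hat y_t(\hat a)-\hat y_t(a)$.
> 2. Set $p_t(a)=1/(A+\gamma g_t(a))$ for $a\ne\hat a$, and give the remaining mass to $\hat a$.
> 3. Set $z_a=(\phi(c_t,a),-\hat y_t(a),0)/\sqrt2$ and $W=e^\Lambda/\operatorname{tr}e^\Lambda$.
> 4. Play the first action $a_t$ that maximizes $\hat y_t(a)+\gamma\,z_a^\top Wz_a$, and pass the reward to the regression algorithm.
> 5. Update $\Lambda\leftarrow\Lambda+\frac1{10}\sum_ap_t(a)z_az_a^\top-\frac14z_{a_t}z_{a_t}^\top$.

The distribution $p_t$ is never sampled. Apart from regression, a round needs one matrix exponential and $O(Ad^2)$ further operations.

**Theorem 5.1 (Regret bound for Matrix-Index).** *Let $\Gamma=2B+2\ln(1/\delta)+10\ln(d+2)$ and $\gamma=2\sqrt{AT/\Gamma}$. Against every adversary, with probability at least $1-\delta$,*
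$$\mathrm{Reg}_T\le4\sqrt{AT\,\Gamma}.$$
*For features in a Hilbert space, the same holds with $d=AT$.*

*Proof sketch.* (The full proof is in Appendix C.) The chosen action has an index at least as large as the average index under $p_t$. By the Golden–Thompson inequality, this limits the growth of $\operatorname{tr}e^\Lambda$. Evaluating $\Lambda$ in the direction of $(\beta,1)$ then bounds both the cost of exploration and the errors under $p_t$ in terms of the errors on the played actions. ∎

Online gradient descent gives $B=O(\sqrt T)$ in any dimension (Zinkevich, 2003). Matrix-Index then has regret $O(\sqrt A\,T^{3/4})$, up to logarithmic terms, for every bounded kernel. This matches the randomized rate of Foster and Rakhlin (2020), in a regime where bounds from confidence ellipsoids can be vacuous. The forecaster of Vovk (2001) and Azoury and Warmuth (2001) gives $B=O(d\log T)$, and hence regret $O(\sqrt{AdT\log T})$ at constant confidence. In both cases, clipping predictions to $[0,1]$ only reduces the loss.

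## 6 Related work

**Deterministic learning with partial feedback.** The closest work is that of Chase and Mehalel (2024), who resolved a conjecture of Raman et al. (2024) on apple tasting. This is a binary prediction problem in which the label is revealed only after a positive prediction. Their algorithm increases the weight of experts whose positive predictions were ignored, much as our bonus does. Our results allow stochastic rewards, many actions, MDPs, and general feedback. Filmus et al. (2024) study the price of determinism for mistake bounds in bandit multiclass classification.

**Contextual bandits and MDPs.** Contextual MDPs go back to Abbasi-Yadkori and Neu (2014) and Hallak et al. (2015). Foster et al. (2021) and Levy et al. (2023) give randomized algorithms for adversarial contexts and general model classes. Liu et al. (2025) develop randomized algorithms whose estimation cost depends only on a value class. For linear rewards, the deterministic algorithm of Abbasi-Yadkori et al. (2011) has regret $\tilde O(d\sqrt T)$. Jin (2026) studies the optimal dependence on the number of actions in finite dimension, which we do not optimize.

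**Optimistic weights and betting.** Rewarding hypotheses for high predicted value is the feel-good idea of Zhang (2022). Appel and Kosoy (2025) treat hypotheses as bettors in a market. Liu et al. (2026) weight candidate value functions by their Bellman residuals in Markov games. These algorithms randomize their decisions. The reservation indices and offsets are what allow Reserve-VI to act greedily.

**Derandomization.** The potential in Theorem 3.1 follows the method of conditional expectations (Erdős and Selfridge, 1973; Raghavan, 1988) and its game-theoretic version (Miyabe and Takemura, 2015). Its purpose here is to remove the learner's coins while the observations remain random and the contexts remain adaptive. Ben-David et al. (1994) prove a related result for competitive analysis against adaptive offline adversaries. Section 5 uses matrix exponential weights (Tsuda et al., 2005) as a pessimistic estimator, following Wigderson and Xiao (2008).

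## 7 Conclusion

In realizable contextual decision making, private randomness can be exchanged for a factor $|\mathcal F|$ in the failure probability. Deterministic learners match the decision-estimation bound up to constants, and their minimax regret in contextual MDPs is of order $\sqrt{SAHT\log|\mathcal F|}$ in the regime of Section 4.1. Under a standard cryptographic assumption, however, removing randomness can make an efficiently learnable class intractable.

We have shown that this computational cost disappears for linear and kernel bandits. It remains open to characterize the classes for which it disappears.

## Appendix A. Proof of Theorem 4.1

Fix an episode. Expectations in the lemmas are over its trajectory, given the past, the context, and $M_t$. Let $\rho_t=V^{f^*}_1(s_1)-V^{\pi_t}_{M_t}$.

**Lemma A.1 (Indices and offsets).** *The following hold for all $f,s,a$.*

1. *$\sum_fw_f\ell^f_h\le\theta SA(H-h)$ for $0\le h\le H$.*
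2. *$|U_h(s,a)|\le1$ for $1\le h\le H$, and $0\le\ell^f_h\le2$ for $0\le h\le H$.*
3. *$V^f_h(s)\le U_h(s)+\ell^f_{h-1}$ for $1\le h\le H+1$.*

*Proof.* For part 1, bound the maximum in the update of $\ell^f$ by the sum over $(s,a)$. Each term has weighted average $\theta$.

For part 2, offsets are nonnegative and some stake at $(s,a)$ is positive, so $U_h(s,a)\le1$. Dropping the positive part gives
$$\theta\ge\sum_fw_f\big(Q^f_h(s,a)-\ell^f_h-U_h(s,a)\big)\ge-\theta SA(H-h)-U_h(s,a).$$
Hence $U_h(s,a)\ge-\theta N\ge-1$. The offset update can be rewritten as
$$\ell^f_{h-1}=\max\Big\{\ell^f_h,\ \max_{s,a}\big(Q^f_h(s,a)-U_h(s,a)\big)\Big\},$$
so offsets are at most $2$. This identity also proves part 3 for $h\le H$. For $h=H+1$, both sides of part 3 are zero. ∎

Consequently $|\Delta_h|\le3$, and $\sum_hy^f_h(s_h,a_h)\le\ell^f_0\le2$. Thus $|G^f|\le7$, and the weights stay positive.

**Lemma A.2 (Total winnings).** *On every trajectory, $\sum_fw_fG^f\le\theta^2N$.*

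*Proof.* The policy is greedy, so $U_h(s_h,a_h)=U_h(s_h)$ and $\sum_h\Delta_h=R-U_1(s_1)$. Every stake has weighted average $\theta$. By parts 3 and 1 of Lemma A.1,
$$\sum_fw_fG^f=\theta\sum_fw_f\big(V^f_1(s_1)-U_1(s_1)\big)\le\theta\sum_fw_f\ell^f_0\le\theta^2N.\qquad∎$$

**Lemma A.3 (Winnings of the true hypothesis).**
$$\mathbb E\,\frac1{1+\kappa G^{f^*}}\le\exp\big(-\kappa\theta\rho_t+\kappa\theta^2\big).$$

*Proof.* Write $y_h=y^{f^*}_h(s_h,a_h)$ and $Z=\sum_hy_h\Delta_h$. Let $\mathbb E_h$ condition on the trajectory up to $(s_h,a_h)$, and let $m_h=\mathbb E_h\Delta_h$. The Bellman equation and part 3 of Lemma A.1 give
$$Q^{f^*}_h(s_h,a_h)=\mathbb E_h\big[r_h+V^{f^*}_{h+1}(s_{h+1})\big]\le\mathbb E_h\big[r_h+U_{h+1}(s_{h+1})\big]+\ell^{f^*}_h.$$
Hence $m_h\ge y_h$ whenever $y_h>0$. In all cases, $y_hm_h\ge y_h^2$.

Let $J=\sum_hy_hm_h$. Then $\sum_hy_h^2\le J\le6$ and $\mathbb EJ=\mathbb EZ$. The difference $Z-J$ is a sum of martingale differences with conditional variances at most $9y_h^2$. Therefore
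$$\mathbb EZ^2\le2\,\mathbb EJ^2+2\,\mathbb E(Z-J)^2\le12\,\mathbb EJ+18\,\mathbb EJ=30\,\mathbb EZ.$$

For $G=G^{f^*}$, it follows that $\mathbb EG=\mathbb EZ+\theta\rho_t$ and $\mathbb EG^2\le60\,\mathbb EZ+2\theta^2$. Using $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$,
$$\mathbb E\,\frac1{1+\kappa G}\le1-\kappa\theta\rho_t-(\kappa-120\kappa^2)\,\mathbb EZ+4\kappa^2\theta^2.$$
With $\kappa=1/120$, the term in $\mathbb EZ$ vanishes and $4\kappa^2\le\kappa$. The claim follows from $1+x\le e^x$. ∎

*Proof of Theorem 4.1.* If $\sqrt{60L/(NT)}>1/N$, then $31\sqrt{NTL}>T$ and there is nothing to prove.

Otherwise, let $w_t$ be the weight of $f^*$ after episode $t$. Lemmas A.2 and A.3, together with $N+1\le2N$, show that
$$X_t=\frac1{w_t}\exp\Big(\kappa\theta\sum_{i\le t}(\rho_i-2\theta N)\Big)$$
is a supermartingale with $X_0=|\mathcal F|$. With probability at least $1-\delta$ we have $X_T\le|\mathcal F|/\delta$. Since $w_T\le1$, this implies
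$$\mathrm{Reg}_T\le2\theta NT+\frac{120L}\theta=4\sqrt{60NTL}\le31\sqrt{NTL}.\qquad∎$$

## Appendix B. Lower bound analysis

### B.1 The randomized learner of Theorem 4.2

Let $p=\sqrt{K/T}$. Play a uniformly random risky action with probability $p$, and the safe action otherwise. The first reward of at least $3/4$ identifies $f^*$, after which the learner plays optimally.

Exploratory rounds cost at most $pT$ in expectation. A safe play has positive regret only on a context selected by $f^*$. Each such context leads to identification with conditional probability $p/K$. The expected number of them up to identification is therefore at most $K/p$. The expected regret is at most $pT+K/p=2\sqrt{KT}$. ∎

### B.2 Embedding in an MDP

We use the waiting state and tree of Domingues et al. (2021). Let $q=\lfloor\log_2S\rfloor-1$. Take a binary tree of depth $q$ and one absorbing state, which uses at most $S$ states. Episodes start at the root.

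At an internal node, actions $1$ and $2$ move to the two children, and the other actions stay in place. At a leaf, every action pays a reward and moves to the absorbing state. All other rewards are zero.

Call a reachable triple of step, leaf and action an *exit*. The number of exits is $2^qA(H-q)\ge SAH/8$. Make one exit safe and the other $K$ risky, with the rewards of Theorem 4.2. Let $Q^f$ be the resulting optimal value tables.

Transitions are deterministic and do not depend on $f$, and an episode uses at most one exit. An episode that uses none earns zero and can be counted as a risky play of an action that is never selected. The proof of part 1 of Theorem 4.2 then applies unchanged. ∎

### B.3 The randomized learner of Theorem 4.3

The claim is trivial for $T<n$. Otherwise, let $p$ be a power of $1/2$ in $[\frac12\sqrt{n/T},\sqrt{n/T}]$.

Let $i$ be the first bit of $k$ that is still unknown. With probability $p$, play $(i,\sigma)$ for a uniform $\sigma$, and otherwise play safe. A reward of $1$ reveals $k_i$. Once $k$ is known, play optimally.

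Exploratory rounds cost at most $pT$ in expectation. Each marked context reveals a new bit with conditional probability $p/2$. The expected number of marked contexts before $k$ is known is therefore at most $2n/p$, and a safe play on one costs $1/2$. The expected regret is at most $pT+n/p\le3\sqrt{nT}$. ∎

## Appendix C. Proof of Theorem 5.1

Let $e_t(a)=f^*(c_t,a)-\hat y_t(a)$, and define
$$E=\sum_te_t(a_t)^2,\qquad\bar E=\sum_t\sum_ap_t(a)e_t(a)^2,\qquad G=\sum_tg_t(a_t).$$
Since $p_t(\hat a)\ge1/A$, we have $1/p_t(a)\le A+\gamma g_t(a)$ for every $a$. Also $\sum_ap_t(a)g_t(a)\le A/\gamma$.

**Regret decomposition.** Let $a^*$ be optimal in round $t$. The regret of that round equals
$$g_t(a_t)-g_t(a^*)+e_t(a^*)-e_t(a_t).$$
By the AM–GM inequality,
$$e_t(a^*)\le\frac\gamma4p_t(a^*)e_t(a^*)^2+\frac A\gamma+g_t(a^*),\qquad-e_t(a_t)\le\frac\gamma4e_t(a_t)^2+\frac1\gamma.$$
Summing over rounds gives
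$$\mathrm{Reg}_T\le G+\frac\gamma4\bar E+\frac\gamma4E+\frac{2AT}\gamma.\tag{2}$$

**The matrix potential.** Fix a round. Write $Y=z_{a_t}z_{a_t}^\top$, $\bar Y=\sum_ap_t(a)z_az_a^\top$, and $X=\bar Y/10-Y/4$. Both $Y$ and $\bar Y$ lie between $0$ and $I$. Hence $\|X\|\le1$ and
$$X^2\preceq2(\bar Y/10)^2+2(Y/4)^2\preceq\bar Y/50+Y/8.$$
It follows that
$$e^X\preceq I+X+X^2\preceq I+(\bar Y-Y)/8.$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{\Lambda+X}\le\operatorname{tr}(e^\Lambda e^X)$ for symmetric matrices. Thus
$$\ln\operatorname{tr}e^{\Lambda+X}-\ln\operatorname{tr}e^\Lambda\le\tfrac18\operatorname{tr}\big(W(\bar Y-Y)\big)\le\frac{A/\gamma-g_t(a_t)}{8\gamma}.$$
The last step holds because the index of $a_t$ is at least the average index under $p_t$.

Let $u=(\beta,\,1,\,\sqrt{1-\|\beta\|_2^2})/\sqrt2$. This is a unit vector with $\langle u,z_a\rangle=e_t(a)/2$. For the final matrix $\Lambda$,
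$$\frac{\bar E}{40}-\frac E{16}=u^\top\Lambda u\le\ln\operatorname{tr}e^\Lambda\le\ln(d+2)+\frac{AT/\gamma-G}{8\gamma}.$$
Multiplying by $10\gamma$ and rearranging,
$$\frac54G+\frac\gamma4\bar E\le10\gamma\ln(d+2)+\frac{5AT}{4\gamma}+\frac{5\gamma}8E.$$
Since $G\ge0$, substituting into (2) shows that on every run
$$\mathrm{Reg}_T\le\frac{4AT}\gamma+\gamma\big(E+10\ln(d+2)\big).\tag{3}$$

**Estimation error.** Let $\xi_t=r_t-f^*(c_t,a_t)$. The left side of (1) equals $E+2\sum_te_t(a_t)\xi_t$. Given the past and the action, $\xi_t$ has mean zero and lies in an interval of length $1$. By Hoeffding's lemma,
$$\mathbb E\exp\Big(-2\sum_te_t(a_t)\xi_t-\frac E2\Big)\le1.$$
With probability at least $1-\delta$, the exponent is at most $\ln(1/\delta)$, and then $E\le2B+2\ln(1/\delta)$. Inequality (3) becomes
$$\mathrm{Reg}_T\le\frac{4AT}\gamma+\gamma\Gamma=4\sqrt{AT\,\Gamma}.$$

**Hilbert spaces.** At most $AT$ feature vectors appear. Running Gram–Schmidt as they arrive gives them coordinates in $\mathbb R^{AT}$, using only inner products. Inequality (3) holds on each run separately, so we may apply it with $\beta$ replaced by its projection onto the span of that run's features. The bound on $E$ does not involve the dimension. ∎
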